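# The Limits of Testing for Monotone Equilibrium Strategies under Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, how small a departure from monotone equilibrium bidding can be detected when unobserved auction heterogeneity is unrestricted. We observe all bids in $L$ independent first-price auctions with $N$ risk-neutral bidders. Given a latent state, bids are i.i.d. and continuously distributed on $[0,1]$. The departure is the Wasserstein distance, averaged over states, from the distribution of the price to the nearest one generated by a symmetric independent private value equilibrium. The smallest uniformly detectable departure is of order $1/\min\{N,\log L\}$, compared with $O(L^{-1/2})$ without heterogeneity. For every $N\ge2$, monotonicity can fail in 99% of auctions while the joint bid distribution is exactly that of a smooth equilibrium model with finitely many states. A test based on a polynomial transformation of the moments of Hsu, Li, Liu and Takahashi (2026) attains the rate, although with large constants.

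## 1 Introduction

Structural analysis of first-price auctions recovers values by inverting the bidding strategy. Guerre, Perrigne and Vuong (2000) show that i.i.d. bids with a smooth distribution come from an equilibrium exactly when the quasi-inverse strategy is increasing. Liu and Vuong (2021) test this restriction in auctions. Hsu, Li, Liu and Takahashi (2026, hereafter HLLT) express it as moment inequalities for a broad class of Bayesian games. In homogeneous games, their test is consistent against every fixed alternative.

Bidders often know something about the auction that the econometrician does not. HLLT propose testable implications for this case as well, without imposing separability or an ordering on the latent state. They give no power result for this extension. It is therefore natural to ask whether better moments, or some other use of the joint distribution of bids, could restore consistency, and if not, how large a violation can escape detection.

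This paper answers both questions for first-price auctions with conditionally i.i.d., continuously distributed bids in $[0,1]$. We measure a violation by the least expected absolute change in the price that brings every state into equilibrium. With $N$ bidders and $L$ auctions, the best possible test detects all violations above a threshold of order
$$\frac1{\min\{N,\log L\}},$$
and no test does better. Detecting every violation of a small size $\varepsilon$ thus requires both of order $1/\varepsilon$ bidders and exponentially many auctions in $1/\varepsilon$. Together these suffice.

The lower bound uses only finite mixtures of smooth distributions. It shows that a small share of auctions, themselves in equilibrium, can conceal a violation in all the others. The upper bound needs no smoothness. Its difficulty is that the price depends on the few highest bids, so the violation cannot be estimated auction by auction even when $N$ is large. We construct instead a polynomial functional of the state's bid distribution that bounds the violation up to a small error, is small at every equilibrium, and has an unbiased estimator with controlled variance. We also show that exact concealment occurs in the contest, public-good and Cournot specifications of HLLT's Appendix F.

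Our work relates to the literature on unobserved auction heterogeneity surveyed by Haile and Kitamura (2019). Krasnokutskaya (2011) and Hu, McAdams and Shum (2013) obtain identification from separability or ordering. Armstrong (2013) bounds economic quantities under general heterogeneity. These papers maintain equilibrium. Chassang, Kawai, Nakabayashi and Ortner (2022) develop tests of competitive bidding that allow general information structures. Our question concerns the best power attainable by any test, and we are not aware of an earlier minimax rate for it.

Our work also relates to inference on binomial mixtures. With $L$ groups of $N$ trials, the Wasserstein rate for the mixing distribution is $1/N$ when $N\lesssim\log L$. It improves to $1/\sqrt{N\log L}$ over a range of larger $N$ (Tian, Kong and Valiant, 2017; Vinayak, Kong, Valiant and Kakade, 2019; Kania, Wasserman and Balakrishnan, 2025). We borrow moment matching, Chebyshev polynomials and unbiased estimation of polynomials from that literature and from Wu and Yang (2019). Here the latent variable is an entire distribution, the null restricts its shape, and the rate stops improving once $N$ exceeds $\log L$.

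Section 2 states the main result, the lower bound and the test. Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Auctions with Unobserved Heterogeneity

Throughout, $n=N-1$, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Distance from Equilibrium and Main Result

**Assumption 2.1.** We observe all $N\ge2$ bids in each of $L$ i.i.d. auctions. Given an unobserved state $Z$, the bids in an auction are i.i.d. with a continuous CDF $G_Z$ on $[0,1]$.

We call the distribution $\Pi$ of $G_Z$ a *mixture*. Two mixtures are *observationally equivalent* if they induce the same joint distribution of the $N$ bids.

Suppose risk-neutral bidders have independent private values with a bounded nondecreasing quantile function $v$. The symmetric equilibrium bid quantile function is
$$Q_v(\tau)=\tau^{-n}\int_0^\tau v(s)\,ns^{n-1}ds$$
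(Riley and Samuelson, 1981). We call $G$ an *equilibrium* if its quantile function $Q$ equals some $Q_v$ on $(0,1)$.

When $G$ has a positive smooth density $g$ on its support, this means that the quasi-inverse
$$\xi(b)=b+\frac{G(b)}{n\,g(b)}$$
is nondecreasing. An equilibrium is *regular* if $\xi'>0$ on the closed support and the value density is positive and twice continuously differentiable. The null hypothesis is
$$H_0:\ G_Z\text{ is an equilibrium almost surely.}$$

Define the distance from equilibrium by
$$D(G)=\inf_v\int_0^1|Q(\tau)-Q_v(\tau)|\,N\tau^n\,d\tau,\qquad D(\Pi)=E[D(G_Z)].\tag{2.1}$$
The infimum is over all bounded nondecreasing $v$, so $0\le D\le1$. If $G_v$ has quantile function $Q_v$, the integral equals $\int|G^N-G_v^N|\,db$. This is the Wasserstein distance between the two distributions of the price.

Let $\varepsilon(N,L)$ be the infimum of those $\varepsilon$ for which some test has size at most $0.1$ under $H_0$ and power at least $0.9$ whenever $D(\Pi)\ge\varepsilon$. Let $\varepsilon(N,\infty)$ be the supremum of $D(\Pi)$ over mixtures that are observationally equivalent to one satisfying $H_0$.

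**Theorem 2.1 (Detection Boundary).** *Under Assumption 2.1, for all $N\ge2$ and $L\ge3$,*
$$\text{(a)}\quad\frac{c}{\min\{N,\log L\}}\le\varepsilon(N,L)\le\frac{C}{\min\{N,\log L\}};\qquad\text{(b)}\quad\frac cN\le\varepsilon(N,\infty)\le\frac CN .$$

Theorem 2.1 separates two obstacles. The term $1/N$ is a failure of identification, which no number of auctions removes. The term $1/\log L$ is a sampling limit, which no number of bidders removes.

**Remark 2.1.** Without heterogeneity, the empirical CDF of the price has expected $L^1$ error at most $1/(2\sqrt L)$. Reject when its $L^1$ distance from the set $\{G_v^N\}$ exceeds $5/\sqrt L$. By Markov's inequality, this test has size at most $0.1$ and power at least $0.9$ when $D(G)>10/\sqrt L$, for every $N$.

**Remark 2.2 (Procurement Auctions).** All results for auctions transfer to low-bid auctions through the reflection $b\mapsto1-b$.

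### 2.2 Lower Bound

The lower bound starts from a form of the classical extremal property of Chebyshev polynomials.

**Lemma 2.1.** *For every integer $J\ge1$ and $\omega>0$, there are two finitely supported distributions with the same first $J$ moments. The first is supported in $[0,1]$. The second is supported in $\{-\omega\}\cup[0,1]$ and gives $-\omega$ probability at least $1-J^2\omega$.*

We apply Lemma 2.1 along a line of bid distributions that leaves the set of equilibria.

**Theorem 2.2 (Concealed Violations).** *For all integers $N\ge2$ and $1\le J\le N$, and all $\eta\in(0,1)$, there are finite mixtures $\Pi_0$ and $\Pi_1$ such that:*

*(a) every state of $\Pi_0$ is a regular equilibrium;*

*(b) $\Pi_1$ gives probability at least $1-\eta$ to one distribution $G^\dagger$ with $D(G^\dagger)\ge c\eta/J$, and its other states are regular equilibria;*

*(c) the two joint distributions of the $N$ bids are within $e^{-J}$ in total variation, and are equal if $J=N$.*

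Theorem 2.2 shows that the lower bounds persist even if size control is required only for finite mixtures of regular equilibria. Taking $J=N$ and $\eta=0.01$ gives a violation in at least 99% of auctions against which no test has power above its size, for any $L$.

### 2.3 Proposed Test

For $b<b'$, let
$$M(b,b')=\int_b^{b'}z\,dG(z)+\frac1n\int_b^{b'}G(z)\,dz,\qquad W(b,b')=G(b')-G(b).$$
For $b_1<b_2<b_3$, define
$$\nu=N^2\{M(b_1,b_2)W(b_2,b_3)-M(b_2,b_3)W(b_1,b_2)\},$$
$$t=N\{1-G(b_1)\},\qquad\sigma=NW(b_1,b_3),\qquad\Delta=b_3-b_1.$$
Up to scale, $\nu$ is HLLT's auction moment for two adjacent intervals. It is nonpositive in equilibrium. Averaging it over states lets slack in one state offset a violation in another, so we transform it first.

Let $T_j$ be the Chebyshev polynomial of degree $j\ge2$, and set
$$R_j(z)=\frac{T_j(1-2z)-1+2j^2z}{2j^4z^2}.$$

**Lemma 2.2.** *$R_j$ is a polynomial of degree $j-2$ with the following properties.*

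*(a) $1/6\le(1+j^2z)R_j(z)\le3/2$ for $z\in[0,1]$.*

*(b) $R_j(-z)$ has nonnegative coefficients, and $1/4\le R_j(-z)\le e^{2j\sqrt z}$ for $z\ge0$.*

Fix an integer $m$ with $2\le m\le\sqrt N/32$. Put $\delta=m^{-2}$, $k=\lceil\sqrt N\rceil$ and $n_1=\lfloor N/4\rfloor$. Define
$$u=\frac{\nu\,R_k(t/N)^2}{3\Delta},\qquad q(u)=\frac{u^2}{\delta}R_m(-u)^4,\qquad\Psi=\Delta\,q(u)\,\delta^{-3}R_{km}(\sigma/N)^3,$$
$$\Phi(G)=N^3\iiint_{b_1<b_2<b_3}\Psi\;G(b_1)^{n_1}\,dG(b_1)\,dG(b_2)\,dG(b_3).\tag{2.2}$$
The factor $R_k^2/(3\Delta)$ scales the moment into $[-1,1]$. The polynomial $q$ is nonnegative, is $O(\delta)$ on $[-1,0]$, and is at least a constant times $u$ for $u\ge\delta$.

**Lemma 2.3.** *There is an absolute constant $C_1$ such that:*

*(a) $D(G)\le C_1\{\delta+\Phi(G)\}$ for every continuous $G$ on $[0,1]$;*

*(b) $\Phi(G)\le C_1\delta$ if, in addition, $G$ is an equilibrium.*

We next estimate $\Phi(G)$ from a single auction. Subtracting $b_1W$ from $M$ leaves $\nu$ unchanged. For $i=1,2$,
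$$\frac N\Delta\{M(b_i,b_{i+1})-b_1W(b_i,b_{i+1})\}=\frac{N(b_{i+1}-b_i)}{n\Delta}+N\int f_i\,dG,\tag{2.3}$$
where
$$f_i(z)=\frac{(z-b_1)1(b_i<z\le b_{i+1})-n^{-1}\min\{(z-b_i)_+,\,b_{i+1}-b_i\}}{\Delta}.$$
Hence $\Psi$ is a known polynomial in six quantities: $N\int f_1dG$, $N\int f_2dG$, $NW(b_1,b_2)$, $NW(b_2,b_3)$, $t$ and $\sigma$. Each has the form $N\int f\,dG$ with $|f(z)|\le1(z>b_1)$. The degree is at most $(4m)(2k)+3km\le N/2$.

Split the bidders, without looking at their bids, into groups $I_1,I_2,I_3$ of sizes $n_1$, $N-2n_1$ and $n_1$. In $\Psi$, replace each monomial of degree $j$ by its unbiased U-statistic, which averages over ordered $j$-tuples of distinct bidders in $I_2$. Call the result $\widehat\Psi(b_1,b_2,b_3)$, and let
$$Y=\frac{N^3}{n_1(n_1-1)(n_1-2)}\sum_{\substack{i,j,l\in I_3\\B_i<B_j<B_l}}\widehat\Psi(B_i,B_j,B_l)\,1\Big(\max_{i'\in I_1}B_{i'}\le B_i\Big).$$

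**Lemma 2.4.** *If the bids are i.i.d. from a continuous $G$ on $[0,1]$, then $E[Y]=\Phi(G)$ and $E[Y^2]\le e^{C_2m^2}$ for an absolute constant $C_2$.*

Let $\bar Y$ be the average of $Y$ over the $L$ auctions. We reject $H_0$ when $\bar Y>(C_1+1)\delta$.

**Theorem 2.3.** *There are absolute constants $c_0,d_0,C>0$ with the following property. Suppose Assumption 2.1 holds, $d=\min\{N,\log L\}\ge d_0$, and $m=\lfloor c_0\sqrt d\rfloor$. Then:*

*(a) under $H_0$, the rejection probability is at most $L^{-1/2}$;*

*(b) if $D(\Pi)\ge C/d$, it is at least $1-L^{-1/2}$.*

Theorem 2.3 holds in finite samples and uniformly over mixtures.

**Remark 2.3.** We have not optimized the constants in either bound. The test requires $N\ge4096$, and for smaller $N$ the upper bounds in Theorem 2.1 rest on $D\le1$. Its purpose is to show that the order of the lower bound cannot be raised.

## 3 Examples

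### 3.1 First-price Auction with Two Bidders

Let bids be uniform on $[1/2,1]$ with probability $p$ and uniform on $[0,1/2]$ otherwise, where $p$ is the latent state. The states $p=0,1/2,1$ have uniform bid distributions and are regular equilibria. At $p=5/6$, the quasi-inverse falls from $1$ to $3/5$ at $b=1/2$.

| Mixture | States | Probabilities | $E[p]$ | $E[p^2]$ |
|---|---|---|---|---|
| $\Pi_0$ | $1/2,\ 1$ | $1/2,\ 1/2$ | $3/4$ | $5/8$ |
| $\Pi_1$ | $5/6,\ 0$ | $9/10,\ 1/10$ | $3/4$ | $5/8$ |

The joint bid density is quadratic in $p$, so the two mixtures are observationally equivalent. A 40% drop in the quasi-inverse in 90% of auctions leaves no trace in the data.

The pooled marginal has $p=3/4$ and a nonmonotone quasi-inverse, although $\Pi_0$ satisfies $H_0$. Inequalities computed from the pooled marginal, as in HLLT's Section 4.2, can therefore fail under our null. We do not use them.

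### 3.2 Contests, Public Goods and Cournot Competition

Consider an $N$-player game in HLLT's framework. Its quasi-inverse $\xi(\cdot;G)$ is the ratio of marginal expected payment to marginal expected allocation. Actions are again i.i.d. given the state.

**Theorem 3.1.** *Let $G^\lambda=(1-\lambda)G^0+\lambda G^1$, and suppose $\xi(\cdot;G^\lambda)$ is defined for $\lambda\in[0,1]$. Suppose it is nondecreasing for all sufficiently small $\lambda\ge0$, but not for $\lambda=1$. Then for every $\eta\in(0,1)$ there are two observationally equivalent finite mixtures such that monotonicity holds in every state of the first and fails with probability at least $1-\eta$ in the second.*

The three constructions in HLLT's Appendix F satisfy these conditions. In each, $\xi'(b;G^\lambda)$ is jointly continuous and is positive on the whole compact action set at $\lambda=0$.

For instance, their Cournot duopoly has outputs in $[0,1]$, price equal to $4$ minus total output, and cost function $7b/4-b^2/2$. They show that $\xi'$ has the sign of $E[B]-1/2$. Under the output density $1+\theta(2b-1)$, this is the sign of $\theta$. Compare two mixtures:

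- $\theta=1/100$ with probability $75/79$, and $\theta=4/5$ otherwise;
- $\theta=-1/20$ with probability $3/4$, and $\theta=7/20$ otherwise.

Both have mean $1/20$ and variance $3/100$, so they are observationally equivalent. The first is always in equilibrium. In the second, the quasi-inverse is strictly decreasing in three quarters of markets.

## 4 Conclusion

With unrestricted unobserved heterogeneity, monotone equilibrium in first-price auctions can be tested at resolution $1/\min\{N,\log L\}$ in the distance (2.1), and at no finer order. The consistency that HLLT establish for homogeneous games therefore cannot be extended to this setting by any choice of moments. Stronger guarantees require restrictions on the heterogeneity or the alternatives, or additional data. We have not determined the sharp rates for the other games of Section 3.2.

# Appendix

## A Proofs for Theorems

**Proof of Theorem 2.1.** Let $d=\min\{N,\log L\}$. Apply Theorem 2.2 with $\eta=1/2$ and $J=\min\{N,\lceil2\log L\rceil\}\le3d$. The two distributions of the full sample are within $1/L$ in total variation. A test of size $0.1$ thus has power at most $0.1+1/3$ against $\Pi_1$, while $D(\Pi_1)\ge c/d$. This proves the lower bound in (a). Taking $J=N$ proves the lower bound in (b).

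The upper bound in (a) follows from Theorem 2.3 if $d\ge\max\{d_0,5\}$, and from $D\le1$ otherwise.

For (b), we may likewise assume $N\ge4096$. Take $m=\lfloor\sqrt N/32\rfloor$. By Lemma 2.4, observationally equivalent mixtures have the same $E[\Phi(G_Z)]$. If one satisfies $H_0$, Lemma 2.3 gives $D(\Pi)\le C_1(1+C_1)\delta\le C/N$ for the other. $\square$

**Proof of Theorem 2.2.**

**Step 1 (A line of equilibria).** For $\epsilon\in[0,1]$, let $\Gamma(b)=(2-b)^{-(1+\epsilon)/n}$ and
$$G_\theta(b)=\Gamma(b)-\theta(1-2b)_+^5-\{\Gamma(0)-\theta\}(1-4b)_+^5,\qquad b\in[0,1].$$
Then $G_\theta(0)=0$, $G_\theta(1)=1$, $\Gamma(0)\ge1/4$ and $\Gamma'\ge1/(8n)$. So $G_\theta$ is a $C^4$ CDF with positive density $g_\theta$ whenever $-1/(100N)\le\theta\le1/4$.

Suppose $\epsilon>0$ and $0\le\theta\le1/4$. The subtracted terms are nonnegative, nonincreasing and convex. Hence $0\le G_\theta\le\Gamma$, $g_\theta\ge\Gamma'$ and $g_\theta'\le\Gamma''$. Since $\Gamma''>0$,
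$$G_\theta g_\theta'\le\Gamma\Gamma''=\Big(1+\frac n{1+\epsilon}\Big)(\Gamma')^2<Ng_\theta^2.$$
Thus $\xi'=(Ng_\theta^2-G_\theta g_\theta')/(ng_\theta^2)>0$ on $[0,1]$. The value density $(g_\theta/\xi')\circ\xi^{-1}$ is positive and $C^2$, so $G_\theta$ is a regular equilibrium.

**Step 2 (The mixtures).** Let $\kappa=J/(100N)$, $\omega=\eta/J^2$ and $a=\kappa\omega=\eta/(100NJ)$. Under $\Pi_0$ and $\Pi_1$, let $\theta/\kappa$ have the first and second distributions of Lemma 2.1. Set $G^\dagger=G_{-a}$. For any $\epsilon>0$, this gives (a) and all of (b) except the bound on $D(G^\dagger)$.

The total variation distance $p$ between $G_{-a}$ and $G_\kappa$ is at most $a+\kappa\le2\kappa$. Separating their common part, we can write
$$G_\theta=(1-p)A+pA_\theta,\qquad\theta\in[-a,\kappa],$$
where $A$ and $A_\theta$ are CDFs and $A_\theta$ is affine in $\theta$.

The set of bidders who draw from $A_\theta$ is independent of $\theta$. Given any such set with at most $J$ members, the bid distribution is a polynomial of degree at most $J$ in $\theta$. Its average is then the same under both mixtures. A larger set is impossible if $J=N$, and in general has probability at most
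$$\binom NJp^J\le(2eN\kappa/J)^J\le e^{-J}.$$
This proves (c).

**Step 3 (Distance from equilibrium).** Since $|D(G)-D(\tilde G)|\le\int|G^N-\tilde G^N|$, it suffices to bound $D(G^\dagger)$ at $\epsilon=0$ and then choose $\epsilon>0$ small.

We may restrict (2.1) to smooth $v$ with $v'>0$, because $\int|Q_v-Q_{\tilde v}|N\tau^nd\tau\le N\int|v-\tilde v|$. For such $v$, let $F_v=G_v^{-n}\in[1,\infty]$.

Suppose $b$ is in the support of $G_v$ and $G_v(b)>0$. Then $b$ is the best response of some value $x>b$, so
$$F_v(b')\ge F_v(b)\,\frac{x-b'}{x-b}\quad\text{for all }b'.$$
Above the support, $F_v$ attains its minimum. Thus the nonincreasing function $F_v$ has a supporting line wherever it is finite, and it is convex.

Now let $F=(G^\dagger)^{-n}$. It takes values in $[1,2]$ on $[1/4,1]$ and equals $2-b$ on $[1/2,1]$. For $b\in[1/4,1/2]$,
$$2F(b+\tfrac14)-F(b)-F(b+\tfrac12)=\Gamma(b)^{-n}-G^\dagger(b)^{-n}\ge na(1-2b)^5.$$
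By convexity of $F_v$, we have $|F-F_v|\ge na(1-2b)^5/4$ at one of these three points.

The derivative of $z^{-N/n}$ has absolute value at least $1/27$ on $[1,3]$. Hence $|(G^\dagger)^N-G_v^N|\ge\min\{|F-F_v|,1\}/27$ on $[1/4,1]$. Integrating over $b\in[1/4,1/2]$ gives
$$D(G^\dagger)\ge\frac{na}{108}\int_{1/4}^{1/2}(1-2b)^5db\ge\frac{c\eta}{J}.\qquad\square$$

**Proof of Theorem 2.3.** Choose $c_0\le1/32$ with $(C_2+2)c_0^2\le1/2$, and let $d_0=4/c_0^2$. Then $m$ is admissible and $\delta\le C/d$. By Lemma 2.4 and Chebyshev's inequality,
$$\Pr\big(|\bar Y-E\Phi(G_Z)|\ge\delta\big)\le m^4e^{C_2m^2}/L\le L^{-1/2}.$$
Under $H_0$, Lemma 2.3(b) gives $E\Phi(G_Z)\le C_1\delta$. If $D(\Pi)\ge C_1(C_1+3)\delta$, Lemma 2.3(a) gives $E\Phi(G_Z)\ge(C_1+2)\delta$. Both claims follow. $\square$

**Proof of Theorem 3.1.** Let $\lambda^*>0$ be the infimum of the values of $\lambda$ at which monotonicity fails. Choose $\lambda_0\in(0,\lambda^*)$ and a failing $\lambda_1\ge\lambda^*$ such that $\omega=(\lambda_1-\lambda_0)/\lambda_0\le\eta/N^2$. Apply Lemma 2.1 with $J=N$, and map each support point $x$ to $\lambda=\lambda_0(1-x)$. The interval $[0,1]$ maps to monotone states, and $-\omega$ maps to $\lambda_1$. The joint action distribution is a polynomial of degree at most $N$ in $\lambda$, so the mixtures are observationally equivalent. $\square$

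## B Proofs for Lemmas

**Proof of Lemma 2.1.** Let $x_j=\sin^2(j\pi/(2J))$ for $j=0,\dots,J$. Lagrange interpolation gives $f(-\omega)=\sum_jw_jf(x_j)$ for all polynomials $f$ of degree at most $J$, where $w_j$ has sign $(-1)^j$.

Since $T_J(1-2x_j)=(-1)^j$, we have $\sum_jw_j=1$ and
$$\sum_j|w_j|=T_J(1+2\omega)\le\cosh(2J\sqrt\omega).$$
Let the first measure put mass $w_j$ on $x_j$ for even $j$. Let the second put mass $1$ on $-\omega$ and mass $|w_j|$ on $x_j$ for odd $j$.

Their moments through order $J$ agree, and each has total mass $\{1+T_J(1+2\omega)\}/2\le\cosh^2(J\sqrt\omega)$. Normalize, and use $\cosh^{-2}x=1-\tanh^2x\ge1-x^2$. $\square$

**Proof of Lemma 2.2.** The standard expansion of $T_j$ is
$$T_j(1-2z)=\sum_{i=0}^ja_i(-z)^i,\qquad a_i=\frac{4^i}{(2i)!}\prod_{l=0}^{i-1}(j^2-l^2).$$
Thus $R_j(z)=\sum_{i\ge2}a_i(-z)^{i-2}/(2j^4)$, and $R_j(0)=(j^2-1)/(3j^2)\in[1/4,1/3]$. Part (b) follows from $a_{i+2}/(2j^4)\le8(4j^2)^i/(2i+4)!\le(2j)^{2i}/(2i)!$.

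If $0\le j^2z\le2$, the series alternates and successive terms have ratio at most $4/15$ in absolute value. So $11/60\le R_j(z)\le1/3$. If $j^2z\ge2$ and $z\le1$, then $|T_j(1-2z)|\le1$ gives $1/2\le j^2zR_j(z)\le1$. This proves (a). $\square$

To prove Lemma 2.3, we need an averaged stability inequality for concavity, in the spirit of Hyers and Ulam (1952). It uses only one scale at each location, which avoids a logarithmic loss. For a function $K$ and $r<s<t$, write $\sigma=t-r$ and
$$\nu_K(r,s,t)=(s-r)K(t)+(t-s)K(r)-\sigma K(s).$$

**Lemma B.1.** *Let $\psi\ge0$ be a compactly supported $C^1$ function on $\mathbb R$ whose derivative is 1-Lipschitz. Then $\rho=\sqrt\psi$ is $2^{-1/2}$-Lipschitz, and for every bounded measurable $K$,*
$$\int\psi''K\le C\iiint_{r<s<t,\ \sigma\le\rho(s)}\frac{(\nu_K)_+}{\rho(s)^3}\,dr\,ds\,dt.$$

**Proof.** Minimizing $0\le\psi(p)+x\psi'(p)+x^2/2$ over $x$ gives Glaeser's inequality $(\psi')^2\le2\psi$. The claim about $\rho$ follows.

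Because $|\nu_K|\le2\sigma\sup|K|$, mollification and dominated convergence reduce the inequality to smooth $K$.

For $h,y>0$ and $z\in\mathbb R$, let
$$\varphi(p)=\psi(p)-\psi(p)^2/h^2-9(p-z)^2-y.$$
Integrating $\varphi(p)_+$ over $y$ and $z$ gives a constant times $(\psi-\psi^2/h^2)_+^{5/2}$. Substituting $h=\rho(p)x$ then shows that, for an absolute constant $c_*>0$,
$$\psi(p)=c_*\iiint\varphi(p)_+\,dy\,dz\,h^{-4}dh.\tag{B.1}$$

On $\{\varphi>0\}$ we have $\rho(p)<h$ and $|p-z|<\rho(p)/3$. Almost everywhere on that set,
$$\varphi''=(1-2\psi/h^2)\psi''-2(\psi')^2/h^2-18\in[-23,-17].$$
Let $(r,t)$ be a connected component of $\{\varphi>0\}$, and let $s\in(r,t)$. Then $3\sigma\le\rho(r)+\rho(t)\le2\rho(s)+\sigma$, so
$$\sigma\le\rho(s)<h.\tag{B.2}$$
Subtracting from $K$ its chord over $[r,t]$ and integrating by parts twice gives
$$\int_r^t\varphi K''=\int_r^t\{-\varphi''(s)\}\frac{\nu_K(r,s,t)}{\sigma}\,ds\le\frac{23}\sigma\int_r^t(\nu_K)_+\,ds.\tag{B.3}$$

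Fix $h$. The equations $\varphi(r)=\varphi(t)=0$ determine $(z,y)$ as a $C^1$ function of $(r,t)$ on $\{r<t\}$, since their difference is linear in $z$. Differentiating them gives
$$\varphi'(r)\,dr+18(r-z)\,dz-dy=0,\qquad\varphi'(t)\,dt+18(t-z)\,dz-dy=0.$$
The absolute Jacobian of $(r,t)\mapsto(z,y)$ is therefore $|\varphi'(r)\varphi'(t)|/(18\sigma)$.

Let $E_h$ be the set of pairs $(r,t)$ that arise as components for some $z$ and $y>0$. On $E_h$ the Jacobian is at most $23^2\sigma/18$, because $\varphi'$ vanishes somewhere in $(r,t)$. Summing (B.3) over components and applying the area formula yields
$$\iint\Big(\int\varphi_+K''\Big)dy\,dz\le C\iint_{E_h}\int_r^t(\nu_K)_+\,ds\,dr\,dt.$$
Integrate against $h^{-4}dh$. By (B.1), the left side becomes $c_*^{-1}\int\psi K''=c_*^{-1}\int\psi''K$. By (B.2), a triple contributes on the right only if $\sigma\le\rho(s)$, and only for $h>\rho(s)$. This gives the result. $\square$

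**Proof of Lemma 2.3.**

**Step 1 (Quantile coordinates).** For $t\in(0,N)$, let
$$\beta(t)=Q(1-t/N),\qquad P(t)=(1-t/N)^n,\qquad K(t)=\frac{n-1}n\int_0^t\beta-\frac{N-t}n\beta(t).$$
The function $K$ is a rescaled integrated quasi-inverse, the object used by Liu and Vuong (2021). Since $G$ is continuous, $\beta$ is strictly decreasing and $G(\beta(t))=1-t/N$. As measures on $(0,N)$,
$$dK=\beta\,dt+\frac{N-t}{n}|d\beta|,\qquad d(\beta P)=P'\,dK.\tag{B.4}$$

Set $(b_1,b_2,b_3)=(\beta(t),\beta(s),\beta(r))$ for $r<s<t$. Then $t$ and $\sigma=t-r$ agree with their definitions in Section 2.3. Integration by parts gives $K(t)-K(s)=NM(b_1,b_2)$ and $K(s)-K(r)=NM(b_2,b_3)$. Hence $\nu=\nu_K(r,s,t)$.

The left side of (2.3) lies in $[0,\sigma+2]$, so $|\nu|\le\Delta\sigma(\sigma+2)$. Using $\sigma\le t$, $N\le k^2\le2N$ and Lemma 2.2(a), we obtain
$$\frac{|\nu|}{432\Delta(1+t)^2}\le|u|\le\frac{|\nu|}{\Delta(1+t)^2}\le\min\{1,2\sigma\}.\tag{B.5}$$
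Also, $u$ has the sign of $\nu$. By the same lemma, $\Phi(G)$ is bounded above and below by constant multiples of
$$\iiint_{0<r<s<t<N}\frac{\Delta\,q(u)}{(\sigma+\delta)^3}\Big(1-\frac tN\Big)^{n_1}dr\,ds\,dt.\tag{B.6}$$
The last factor is at most $e^{-t/5}$. It is at least $2^{-t/2}$ when $t\le N/2$. Recall also that $\delta\ge1/N$.

**Step 2 (Duality).** In these coordinates a value function $v$ is nonincreasing, and its bid function satisfies $\beta_v(t)P(t)=-\int_t^NvP'$. The number $D(G)$ is the distance in $L^1(P\,dt)$ from $\beta$ to the convex cone $\{\beta_v\}$. By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le1$ such that
$$D(G)=\int\chi\beta P,\qquad\int\chi\beta_vP\le0\quad\text{for all }v.$$
Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=P'(t)\int_0^t\chi$. By Fubini's theorem, $\int\chi\beta_vP=-\int\psi'v$. Taking $v=\pm1$ gives $\psi(N)=0$. Taking $v=1_{(0,t)}$ gives $\psi(t)\ge0$.

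Since $\psi'(0)=\psi'(N)=0$, (B.4) and Fubini's theorem give
$$D(G)=-\int\psi'\,dK=\int\psi''K.$$
Both $|P'|$ and $|P''|$ are at most $e^{-3t/4}$. Together with $\psi(N)=0$, this implies $|\psi|+|\psi'|+|\psi''|\le Ce^{-t/2}$ almost everywhere. Extend $\psi$ and $K$ by zero outside $(0,N)$.

Take a smooth $\zeta\ge0$ supported in $[-1,1]$ whose integer translates sum to one. Put $\psi_j(t)=\psi(t)\zeta(t-j)$ for $j=0,\dots,N$. Then $\psi_j\ge0$, and $\psi_j'$ is Lipschitz with constant $C_3e^{-j/2}$ for an absolute $C_3$.

**Step 3 (Part (a)).** Since $|K|\le N$, the indices with $j+1>N/2$ contribute at most $CNe^{-N/4}\le C\delta$ to $\sum_j\int\psi_j''K$.

For each remaining $j$, apply Lemma B.1 to $\psi_je^{j/2}/C_3$, and denote its square root by $\rho$. If $\sigma\le\rho(s)$, the Lipschitz bound gives
$$\rho(s)/4\le\rho(p)\le2\rho(s)\quad\text{for all }p\in[r,t].\tag{B.7}$$
In particular, $[r,t]\subset(j-1,j+1)\cap(0,N/2)$. We split the triples into two classes.

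*Triples with $u\le\delta$.* By (B.5), $\nu_+\le C(j+2)^2\delta\Delta$. Moreover, $\Delta\le|d\beta|([r,t])$. By (B.7), the triples whose interval contains a given $p$ have volume at most $(8\rho(p))^3$, and they satisfy $\rho(s)^{-3}\le8\rho(p)^{-3}$. Hence
$$\iiint_{\sigma\le\rho(s)}\Delta\,\rho(s)^{-3}\le C\int|d\beta|\le C.$$
The total contribution of this class is at most $C\delta\sum_j(j+2)^2e^{-j/2}\le C\delta$.

*Triples with $u>\delta$.* Here $\sigma>\delta/2$ by (B.5), so $\rho(s)^{-3}\le\sigma^{-3}\le27(\sigma+\delta)^{-3}$. Lemma 2.2(b) gives $q(u)\ge u/256$, and so $\nu\le C(1+t)^2\Delta q(u)$. Each triple occurs for at most two indices $j$, and for those indices $e^{-j/2}(1+t)^2\le C2^{-t/2}$. By (B.6), this class contributes at most $C\Phi(G)$.

This proves (a).

**Step 4 (Part (b): a pointwise bound).** Suppose $\beta=\beta_v$. Then $dK=v\,dt$. The markup $\mu=v-\beta$ is nonnegative, and $\int\mu\le2$ by (B.4). We have $\nu=-(s-r)(t-s)\gamma$, where
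$$\gamma=\frac1{s-r}\int_r^sv-\frac1{t-s}\int_s^tv\ \ge0.$$
Thus $u\in[-1,0]$. Let $\Lambda(w)=\min\{w,1/w\}$, with $\Lambda(0)=0$. Lemma 2.2(a) gives
$$q(u)\le C\delta\,\Lambda(|u|/\delta)\le C\delta.\tag{B.8}$$
Triples with $\sigma>1/4$ therefore contribute at most $C\delta\int t^2e^{-t/5}dt\le C\delta$ to (B.6). Those with $t>N/2$ contribute at most $C\delta^{-2}N^3e^{-N/10}\le C\delta$.

For the remaining triples, (B.4) and the monotonicity of $v$ and $\beta$ give
$$\frac\Delta2\le\int_r^t\mu=\sigma\mu(s)+\int_r^t\{v-v(s)\}+\int_r^t\{\beta(s)-\beta\}\le\sigma\mu(s)+\sigma\gamma+\frac\Delta4.$$
Hence $\Delta\le4\sigma\{\mu(s)+\gamma\}$.

If $\gamma\ge\mu(s)$, then $\Delta q(u)\le C\delta\sigma\gamma$. Otherwise $\Delta\le8\sigma\mu(s)$, and (B.5) and (B.8) give
$$\Delta q(u)\le C(1+t)^2\min\Big\{|\nu|,\frac{\delta^2\sigma^2\mu(s)^2}{|\nu|}\Big\}=C(1+t)^2\delta\sigma\mu(s)\Lambda(w),\qquad w=\frac{|\nu|}{\delta\sigma\mu(s)}.$$
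It remains to bound the following two integrals by absolute constants:
$$S_1=\iiint e^{-t/5}\,\frac{\gamma}{\sigma^2},\qquad S_2=\iiint_{\mu(s)>0}\frac{\mu(s)\Lambda(w)}{\sigma^2}.$$

**Step 5 (Part (b): integration).** Let $H$ be the tent function on $[r,t]$ with height one at $s$. Then $\gamma=\int H(p)\,|dv|(p)$. For $p\in(r,t)$, put $x=p-r$ and $y=t-p$. Using $\log(1+z)\le\sqrt z$,
$$\int_r^tH(p)\,ds=x\log(1+y/x)+y\log(1+x/y)\le2\sqrt{xy}.$$
Now $\int_0^\infty2\sqrt{xy}\,(x+y)^{-2}dy=\pi$, and $x$ ranges over $(0,p)$. Since $pe^{-p/5}\le\int_0^pe^{-x/5}dx$ and $0\le v\le1+\mu$, Fubini's theorem gives
$$S_1\le\pi\int pe^{-p/5}\,|dv|(p)\le\pi\int_0^Ne^{-x/5}v(x)\,dx\le7\pi.$$

For $S_2$, fix $s$ and write $r=s-\lambda\sigma$ and $t=s+(1-\lambda)\sigma$, so that $dr\,dt=\sigma\,d\sigma\,d\lambda$. For fixed $\lambda\in(0,1)$, the ratio
$$\frac w\sigma=\frac{\lambda(1-\lambda)\gamma}{\delta\mu(s)}$$
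is bounded and nondecreasing in $\sigma$, because $v$ is bounded and nonincreasing.

Let $\sigma_0>0$ be the supremum of the admissible $\sigma$ with $w\le1$. Then $w\le\sigma/\sigma_0$ below $\sigma_0$, and $w\ge\sigma/\sigma_0$ above it. Hence $\int\Lambda(w)\,d\sigma/\sigma\le2$, and $S_2\le2\int\mu\le4$. This proves (b). $\square$

**Proof of Lemma 2.4.** Unbiasedness follows from the independence of the three groups and the unbiasedness of the U-statistics.

For a polynomial $A$ in the six quantities of Section 2.3, let $A^\#(w)$ be obtained by replacing every coefficient by its absolute value and every variable by $w\ge0$. This operation is subadditive and submultiplicative.

By (2.3), $(\nu/\Delta)^\#(w)\le2w(2+w)$. Lemma 2.2(b) then gives
$$u^\#(w)\le(1+w)^2e^{6\sqrt w}\le U:=e^{10\sqrt w}.$$
Since $U\ge1$, we have $R_m(-U)\le U^{m-2}e^{2m}$. Also $R_{km}(-w/N)\le e^{3m\sqrt w}$. Therefore
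$$\Psi^\#(w)\le m^8U^{4m}e^{8m}e^{9m\sqrt w}\le e^{16m+49m\sqrt w}.$$

Fix $b_1<b_2<b_3$, and let $S$ count the bids in $I_2$ that exceed $b_1$. Only tuples consisting of such bids contribute to a U-statistic. Because $|I_2|\ge N/2$, the estimator of a monomial of degree $j$ has absolute value at most $(NS/|I_2|)^j\le(2S)^j$. Hence
$$\widehat\Psi^2\le\Psi^\#(2S)^2\le e^{Cm^2+S/20}.$$
The variable $S$ is binomial with mean at most $t$, so $E[e^{S/20}]\le e^{t/10}$. Independently, all bids in $I_1$ are at most $b_1$ with probability at most $e^{-t/5}$. The summand of $Y$ at $(b_1,b_2,b_3)$ thus has $L^2$ norm at most $e^{Cm^2-t/20}$.

For $i\in I_3$, let $t_i=N\{1-G(B_i)\}$, and set $V=\sum_{i\in I_3}e^{-t_i/60}$. In each triple, $t$ is the largest of the three $t_i$. Minkowski's inequality, conditional on the bids in $I_3$, gives
$$E[Y^2\mid B_i,\ i\in I_3]^{1/2}\le Ce^{Cm^2}V^3.$$
The $t_i$ are independent and uniform on $[0,N]$. Since $e^x\le1+2x$ on $[0,1]$, we have $E[e^V]\le(1+120/N)^{n_1}\le e^{30}$. Thus $E[V^6]\le C$, and the bound on $E[Y^2]$ follows. $\square$
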